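# One Exponential Moment: A Short Proof of the ContrastSpanner Regret Bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** causal contextual bandits, regression oracles, inverse gap weighting, high-probability regret

## Summary

The main theorem of Koppel & Shi (their Theorem 1) bounds the regret of ContrastSpanner in terms of the size of a learned action pool and the regret of a regression oracle. Their proof, like the SquareCB analysis it adapts, controls bandit regret and oracle loss by separate martingale inequalities. We bound one exponential moment of the *difference* of these two quantities. The unknown reward function cancels, and Markov's inequality finishes the proof.

## Contribution(s)

1. We prove the main theorem for the same algorithm and tuning, with smaller constants and without its additive deviation term.
   **Context:** The elementary ingredients are classical (Appendix A). Combining them in one exponent removes the Azuma and Freedman inequalities and the union bound.
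2. A three-line substitution proves their log-loss theorem, with no clipping or curvature assumption.
   **Context:** The substitution is the standard Hellinger affinity calculation.
3. We show that their design-weighted square-loss bound fails as printed, and we prove corrected bounds for both oracles.
   **Context:** The correction is the gap reweighting of Zhu et al. (2022). The main theorem is unaffected.

## Abstract

Inverse gap weighting is run with parameter $\gamma$ on adaptively chosen pools of at most $\vartheta$ actions. We give a self-contained proof that, with probability at least $1-\delta$, its in-pool regret is at most $2\vartheta T/\gamma+\gamma(\mathsf R_{\rm sq}(T)+4R_{\max}^2\log(1/\delta))$, where $\mathsf R_{\rm sq}(T)$ bounds the oracle's regret. The proof consists of Hoeffding's lemma, one pointwise inequality, and Markov's inequality.

## 1 Causal Contextual Bandits on a Learned Pool

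In each round $t=1,\dots,T$, a learner sees a context $x_t$, chooses an intervention $a_t$ from a finite set $\mathcal A$, and receives a reward $r_t$. The mean reward of $\mathrm{do}(a)$ in context $x$ is $\mu(x,a)$. Contexts may be chosen adaptively. Because $\mathcal A$ can be exponentially large, the learner samples from a small pool $\mathcal A_t\subseteq\mathcal A$. If $b_t$ maximizes $\mu(x_t,\cdot)$ over the pool, the regret is

$$
\mathrm{Reg}(T)=\sum_{t=1}^T\underbrace{\Big(\max_{a\in\mathcal A}\mu(x_t,a)-\mu(x_t,b_t)\Big)}_{\text{span gap }\varepsilon_{\rm span}(t)}+\sum_{t=1}^T\underbrace{\Big(\mu(x_t,b_t)-\mu(x_t,a_t)\Big)}_{\text{in-pool regret }g_t}.\tag{1}
$$

The main theorem of Koppel & Shi (henceforth KS) keeps the first sum as an additive term and bounds the second with high probability. We revisit its proof. Appendix A and Table 1 discuss earlier work. Our **contributions** are:

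- **A one-moment proof** of the main theorem (Section 4.1, proved in Appendix B.1).
- **The log-loss theorem** by the same argument (Section 4.2).
- **A counterexample and a repair** for design-weighted sampling (Section 4.3).

## 2 Rewards, Oracle Inequalities, and Concentration Bottlenecks

Let $\mathbb E_t$ condition on everything that precedes the draw of $a_t$. This includes $x_t$, the pool $\mathcal A_t$, and the oracle's current reward predictor $f_t$.

**Assumption 1 (Rewards).** We have $|\mu|\le R_{\max}$, and almost surely $|r_t|\le R_{\max}$ and $\mathbb E_t[r_t\mid a_t]=\mu(x_t,a_t)$.

**Assumption 2 (Square-loss oracle).** We have $|f_t|\le R_{\max}$, and almost surely

$$
\sum_{t=1}^T\Big[(f_t(x_t,a_t)-r_t)^2-(\mu(x_t,a_t)-r_t)^2\Big]\le \mathsf R_{\rm sq}(T).
$$

**Assumption 3 (Log-loss oracle).** The reward is $r_t=v(Y_t)$ with $|v|\le R_{\max}$. Given the history, $x_t$ and $a_t$, the outcome $Y_t$ has law $q^\star(\cdot\mid x_t,a_t)$ on a finite set. The oracle outputs laws $q_t$, we put $f_t(x,a)=\sum_y v(y)q_t(y\mid x,a)$, and almost surely

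$$
\sum_{t=1}^T\log\frac{q^\star(Y_t\mid x_t,a_t)}{q_t(Y_t\mid x_t,a_t)}\le \mathsf R_{\log}(T).
$$

These follow, respectively, from Assumption 4, Assumptions 3.1 and 5, and Assumptions 3.2 and 7.2 of KS. Realizability is what allows the truth to serve as the oracle's comparator.

**Concentration bottleneck.** The proof in KS passes from realized regret to expected regret, then to expected squared error, then to realized squared error, and finally to oracle loss. Three of these four passages need their own tail bound. Both ends of the chain are realized quantities, however, and we compare them directly.

## 3 Spanner Pools and the Sampling Rule

### 3.1 Spanner growth

Each pair of actions has a contrast feature $z_x(a,a')\in\mathbb R^d$. In each round the spanner accepts at most one contrast. The pool consists of one initial action and the endpoints of the accepted pairs. KS use two kinds of acceptance test:

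- The *projection test* accepts $z$ only if it lies outside the span of the contrasts already accepted.
- The *elliptic test* accepts $z$ only if $z^\top V^{-1}z>\varepsilon^2$. Here $\varepsilon,\lambda>0$, and $V=\lambda I+\sum_i z_iz_i^\top$ sums over the contrasts already accepted.

Our regret proofs allow any pools, provided $|\mathcal A_t|\le\vartheta$ for a fixed number $\vartheta$.

### 3.2 Policy construction

Let $\hat a_t$ maximize $f_t(x_t,\cdot)$ over $\mathcal A_t$, and put $\Delta_t(a)=f_t(x_t,\hat a_t)-f_t(x_t,a)$. Inverse gap weighting (IGW; Abe & Long, 1999) plays

$$
\pi_t(a)=\frac1{\vartheta+\gamma\Delta_t(a)}\qquad\text{for }a\in\mathcal A_t\setminus\{\hat a_t\},\tag{2}
$$

and gives the remaining mass to $\hat a_t$. That mass is at least $1-(|\mathcal A_t|-1)/\vartheta\ge1/\vartheta$. Hence every $a\in\mathcal A_t$, including $\hat a_t$, satisfies

$$
\gamma\,\pi_t(a)\Delta_t(a)\le1,\qquad \frac1{\pi_t(a)}-\gamma\Delta_t(a)\le\vartheta.\tag{3}
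$$

ContrastSpanner uses (2) with the square-loss oracle. FastContrastSpanner uses it with the log-loss oracle.

## 4 High-Probability Regret Without Azuma or Freedman

### 4.1 Square-loss oracle: ContrastSpanner

**Theorem 1.** *Under Assumptions 1 and 2, sample from (2) with $\vartheta\ge\max_t|\mathcal A_t|$ and any $\gamma>0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathrm{Reg}(T)\le\sum_{t=1}^T\varepsilon_{\rm span}(t)+\frac{2\vartheta T}{\gamma}+\gamma\Big(\mathsf R_{\rm sq}(T)+4R_{\max}^2\log\frac1\delta\Big).\tag{4}
$$

*In particular, if $B\ge \mathsf R_{\rm sq}(T)+4R_{\max}^2\log(1/\delta)$ and $\gamma=\sqrt{2\vartheta T/B}$, the last two terms sum to at most $2\sqrt{2\vartheta TB}$.*

This contains Theorem 1 of KS with its explicit constants. Their tuning (47) corresponds to

$$
B=\mathsf R_{\rm sq}(T)+\big(4\sigma^2+\tfrac{16}3R_{\max}^2\big)\log(4/\delta),
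$$

where $\sigma^2$ bounds the noise variance. Their bound (48) is the resulting bound above plus $2R_{\max}\sqrt{2T\log(4/\delta)}$.

The proof is in Appendix B.1. In units where $R_{\max}=1/2$, and with $X_t$ the oracle's excess loss in round $t$, it establishes

$$
\mathbb E_t\exp\big(g_t/\gamma-X_t\big)\le1+2\vartheta/\gamma^2.\tag{5}
$$

At this scale, the fluctuation of $g_t$ costs only $1/\gamma^2$ per round. That cost fits inside the exploration term, so no separate deviation bound is needed.

### 4.2 Log-loss oracle: FastContrastSpanner

**Theorem 2.** *Under Assumptions 1 and 3, Theorem 1 holds with $2R_{\max}^2\mathsf R_{\log}(T)$ in place of $\mathsf R_{\rm sq}(T)$.*

The proof is in Appendix B.2. This contains Theorem 3 of KS. Their bound (100) has twice our coefficient on $\mathsf R_{\log}(T)$. Its coefficient on $\gamma R_{\max}^2\log(4/\delta)$ is at least $16\log^2(1/\nu)$, where $\nu$ is their lower bound on outcome probabilities. This exceeds our coefficient $4$, because $\nu\le1/2$ whenever there are at least two outcomes.

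### 4.3 Low-rank structure and design weighting

The rank enters the main theorem only through the choice of $\vartheta$.

**Proposition 1 (Pool size).** *Suppose all contrasts have norm at most $L_z$ and lie in one subspace of dimension $r$. The projection test gives $|\mathcal A_t|\le1+2r$. The elliptic test gives*

$$
|\mathcal A_t|\le1+\frac{2r\log\big(1+L_z^2T/(\lambda r)\big)}{\log(1+\varepsilon^2)}.
$$

For $L_z=1$, the second bound is (129) of KS. Appendix C.1 includes the standard proof. For fixed $\varepsilon$ we may therefore take $\vartheta=\widetilde O(r)$.

Theorems 2 and 4 of KS concern a different sampling rule and state bounds linear in $r$. Our Theorems 1 and 2 already give $\sqrt r$ dependence against adaptive contexts for rule (2). The other rule takes a design $\omega_t$, which is a distribution on the pool, and plays

$$
p_t(\hat a_t)=\frac1{2\lambda_t},\qquad p_t(a)=\frac{\omega_t(a)}{2(\lambda_t+\tilde\gamma\Delta_t(a))}\quad(a\ne\hat a_t),\tag{6}
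$$

where $\lambda_t\in[1/2,1]$ normalizes the distribution. KS choose $\omega_t$ to be G-optimal for the vectors $u_t(a)=z_{x_t}(\hat a_t,a)$. Their Lemma 6 mentions reweighting these vectors by the gaps, but their Remark 7 sets this aside as a refinement. It cannot be dropped.

**Proposition 2 (Design weighting).**

*(i) With the unweighted design and the tuning of KS for $\delta=1/4$, there are instances satisfying the hypotheses of their Theorem 2 with $r=2$ and $\mathsf R_{\rm sq}(T)=O(\log T)$, on which $\sum_tg_t=\Omega(T^{3/4}/\log^{1/4}T)$ with probability at least $1/2$.*

*(ii) Suppose that in each round the true and predicted reward differences between $a$ and $\hat a_t$ are linear functions of $u_t(a)$. Put $\bar u_t(a)=u_t(a)/\sqrt{1+\tilde\gamma\Delta_t(a)}$. Suppose that, for a fixed $\kappa\ge1$,*

$$
\max_{a\in\mathcal A_t}\langle w,\bar u_t(a)\rangle^2\le\kappa\sum_{a\in\mathcal A_t}\omega_t(a)\langle w,\bar u_t(a)\rangle^2\qquad\text{for all }w\text{ and }t.\tag{7}
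$$

*Then Theorems 1 and 2 hold for rule (6), on pools of any size, with $\vartheta=10\kappa$ and $\gamma=12\kappa\tilde\gamma$.*

Part (i) contradicts the $\widetilde O(\sqrt T)$ bound that Theorem 2 of KS asserts for these instances. In part (ii), an unregularized $C_{\rm opt}$-approximate G-optimal design for $\bar u_t$ gives $\kappa=C_{\rm opt}r$ (Kiefer & Wolfowitz, 1960). The Fisher weights in Theorem 4 of KS differ across actions by a factor of at most $1/\nu$, so including them multiplies $\kappa$ by at most $1/\nu$. Proofs are in Appendices C.2 and C.3.

## 5 Conclusion and Future Work

Both IGW regret theorems of KS follow from the one-round inequality (5). Like those theorems, our results leave the span gap as an additive term. Constructing small pools that also keep this term small is a separate problem, which we have not addressed.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

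Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020. arXiv:2107.05745.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020. arXiv:2002.04926.

D. J. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. arXiv:2206.13063, 2022.

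E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

A. Koppel and L. Shi. ContrastSpanner: Learning low-rank causal contrasts to alleviate power-set and Eluder barriers. Manuscript.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

K. Pandit, S. Ganguly, and A. Ghosh. Cancellation-free constrained SquareCB for safe controller selection. arXiv:2611.21880, 2026.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210, 2006.

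Y. Zhu, D. J. Foster, J. Langford, and P. Mineiro. Contextual bandits with large action spaces: Made practical. *ICML*, 2022. arXiv:2207.05836.

---

# Supplementary Materials

## A Further Discussion of Related Work

| Proof | Treatment of the sampling rule | Tail bounds needed for (1) |
|---|---|---|
| KS | Separate lemma with a four-term split and two cases | Azuma, Freedman twice, union bound |
| Foster & Rakhlin (2020) | Separate per-round lemma | Azuma, Freedman, union bound |
| Foster & Rakhlin (2023) | Separate lemma for an exactly normalized variant of (2) | A martingale bound on estimation error, and a further bound to reach realized regret |
| **This work** | One completed square inside the moment bound | Markov, once |

Table 1: Routes from square-loss oracle regret to high-probability bandit regret.

**Closest work.** The main theorem of KS is the SquareCB theorem of Foster & Rakhlin (2020) applied to changing pools. The shortest earlier treatment we know is in the lecture notes of Foster & Rakhlin (2023). It averages regret over the learner's draw and handles estimation error separately. Recent work retains this division. For example, Pandit et al. (2026) use an elementary supermartingale to relate realized and expected squared error, and then combine several events. We know of no earlier analysis of IGW through the joint moment (5).

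**Borrowed ingredients.**

- Step 1 below is Hoeffding's (1963) lemma. Sub-Gaussian control of an online regressor's excess loss appears in Abbasi-Yadkori et al. (2012).
- The completed square in Step 2 is a pointwise form of the quadratic maximization behind the per-round minimax analysis of IGW (Foster & Rakhlin, 2020; Foster et al., 2020).
- Exponentiating half the log-likelihood ratio is standard in density estimation (Zhang, 2006). Foster et al. (2021) apply it to online oracles.
- Neu (2015) and Foster et al. (2022) use direct exponential-moment arguments for other bandit algorithms.
- Proposition 1 is the usual determinant argument (Abbasi-Yadkori et al., 2011), as in KS. Proposition 2(ii) adapts Zhu et al. (2022) to contrasts.

## B Proof of Theorems 1–2

### B.1 Square-loss oracle

Divide rewards and predictions by $2R_{\max}$, and multiply $\gamma$ by $2R_{\max}$. This leaves (2) unchanged, divides $\mathsf R_{\rm sq}(T)$ by $4R_{\max}^2$, and divides both sides of (4) by $2R_{\max}$. So we may assume $R_{\max}=1/2$. We may also assume $\gamma\ge1$, since otherwise $\sum_tg_t\le T\le2\vartheta T/\gamma$.

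Fix a round and drop $t$ and $x_t$ from the notation. On the pool, define

$$
g(a)=\mu(b)-\mu(a)\in[0,1],\qquad e(a)=f(a)-\mu(a)\in[-1,1].
$$

Let $X_t=(f(a_t)-r_t)^2-(\mu(a_t)-r_t)^2$.

**Step 1: Average over the reward.** Given $a_t=a$, the noise $\xi=r_t-\mu(a)$ is centered and lies in an interval of length one. Its log-moment generating function at $s$ is therefore at most $s^2/8$. Indeed, that function and its derivative vanish at zero, and its second derivative is the variance of $\xi$ under a tilted law, which is at most $1/4$. Since $X_t=e(a)^2-2e(a)\xi$, taking $s=2e(a)$ gives

$$
\mathbb E_t[\exp(-X_t)\mid a_t=a]\le\exp\big(-e(a)^2/2\big).\tag{8}
$$

**Step 2: Average over the action.** The quantity $u=g/\gamma-e^2/2$ lies in $[-1,1]$, so $\exp(u)\le1+u+u^2$. As $u$ is a difference of nonnegative terms, $u^2\le g^2/\gamma^2+e^4/4\le1/\gamma^2+e^2/4$. Thus, pointwise on the pool and for any function $h$,

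$$
\exp\Big(\frac g\gamma-\frac{e^2}2\Big)\;\le\;1+\frac g\gamma-\frac{e^2}4+\frac1{\gamma^2}\;\le\;1+\frac{g+he}{\gamma}+\frac{1+h^2}{\gamma^2}.\tag{9}
$$

The second inequality is $(e/2+h/\gamma)^2\ge0$.

Choose $h(a)=\mathbf 1\{a=b\}/\pi(b)-1$. Then $\mathbb E_\pi[1+h^2]=1/\pi(b)$, and $\mathbb E_\pi[h\varphi]=\varphi(b)-\mathbb E_\pi\varphi$ for every function $\varphi$. The unknown mean now cancels:

$$
\mathbb E_\pi[g+he]=\mathbb E_\pi[h\mu+he]=\mathbb E_\pi[hf]=\mathbb E_\pi\Delta-\Delta(b).
$$

By (8), (9) and (3), we obtain (5):

$$
\mathbb E_t\exp\Big(\frac{g_t}\gamma-X_t\Big)\le1+\frac1{\gamma^2}\Big(\underbrace{\gamma\,\mathbb E_\pi\Delta}_{\le|\mathcal A_t|\le\vartheta}+\underbrace{\frac1{\pi(b)}-\gamma\Delta(b)}_{\le\vartheta}\Big)\le1+\frac{2\vartheta}{\gamma^2}.
$$

**Step 3: Apply Markov's inequality.** By the tower rule, $\mathbb E\exp\big(\sum_t(g_t/\gamma-X_t)\big)\le\exp(2\vartheta T/\gamma^2)$. So, with probability at least $1-\delta$,

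$$
\sum_tg_t\le\frac{2\vartheta T}\gamma+\gamma\Big(\sum_tX_t+\log\frac1\delta\Big).
$$

Assumption 2 gives $\sum_tX_t\le\mathsf R_{\rm sq}(T)$. Adding the span gaps in (1) proves (4). ∎

### B.2 Log-loss oracle

Normalize as before, so that $|v|\le1/2$. Take $X_t=\frac12\log\big(q^\star(Y_t\mid a_t)/q_t(Y_t\mid a_t)\big)$. Steps 2 and 3 use only (8) and a bound on $\sum_tX_t$, so it suffices to check (8).

Fix $a$ and drop it from the two laws. The left side of (8) equals $A=\sum_y\sqrt{q_t(y)q^\star(y)}$. By Cauchy–Schwarz,

$$
|e(a)|\le\frac12\sum_y\big|\sqrt{q_t(y)}-\sqrt{q^\star(y)}\big|\big(\sqrt{q_t(y)}+\sqrt{q^\star(y)}\big)\le\frac12\sqrt{(2-2A)(2+2A)}=\sqrt{1-A^2}.
$$

Hence $A\le\sqrt{1-e(a)^2}\le\exp(-e(a)^2/2)$, which is (8). Finally, $\sum_tX_t\le\mathsf R_{\log}(T)/2$. Undoing the normalization turns this term into $2R_{\max}^2\mathsf R_{\log}(T)$. ∎

## C Low-rank geometry: pool size and design weighting

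### C.1 Proof of Proposition 1

After $n\le T$ acceptances, the pool has at most $1+2n$ actions. Under the projection test the accepted contrasts are linearly independent, so $n\le r$.

Under the elliptic test, each acceptance multiplies $\det V$ by $1+z^\top V^{-1}z>1+\varepsilon^2$. The matrix $V-\lambda I$ is positive semidefinite, with rank at most $r$ and trace at most $L_z^2T$. Applying AM–GM to the eigenvalues gives

$$
(1+\varepsilon^2)^n\le\det(V/\lambda)\le\big(1+L_z^2T/(\lambda r)\big)^r.
$$

Take logarithms. ∎

### C.2 Proof of Proposition 2(i)

**Instance.** Take one context and four actions $o,s,+,-$, with features

$$
\phi(o)=(0,0),\qquad\phi(s)=(1,0),\qquad\phi(\pm)=(\pm1,1).
$$

Let $z(a,a')=\phi(a)-\phi(a')$ and $R_{\max}=2$. The oracle's class consists of the functions $F_\theta=\theta\phi_1-\phi_2$ with $|\theta|\le1/2$. Rewards are noiseless, with $\mu=F_\alpha$ for some $\alpha\in(0,1/2]$ chosen below.

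Starting from $o$, the spanner accepts $(o,+)$ and then $(s,-)$. Their contrasts are independent, so they pass either test at a small threshold. From round two onward the pool contains every action.

**Oracle.** Output $F_{-\alpha}$ until the regret against the class first exceeds $1$, and then start online Newton step on $\theta$. That algorithm has $O(\log T)$ regret for exp-concave losses with bounded gradients on a bounded interval (Hazan et al., 2007). Regret is subadditive over the two phases. The oracle therefore satisfies the bound $\mathsf R_{\rm sq}(T)=C\log T$ on every sequence with rewards in $[-2,2]$, where $C$ does not depend on $\alpha$.

The tuning of KS then gives $\tilde\gamma\asymp\sqrt{T/\log T}$. Set $\alpha=\sqrt{\tilde\gamma/(8T)}$, which is at most $1/2$ for large $T$.

**Design.** Before the switch, $o$ is greedy and $\Delta(\pm)\ge1/2$. A G-optimal design minimizes $\max_a u(a)^\top M^{-1}u(a)$, where $M=\lambda I+\sum_a\omega(a)u(a)u(a)^\top$. In round one, the point mass at $+$ is optimal.

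In later rounds, the uniform law on $\{+,-\}$ attains the value $2/(1+\lambda)$. This is optimal, because for any design the values at $+$ and $-$ average to $\operatorname{tr}M^{-1}\ge4/\operatorname{tr}M\ge2/(1+\lambda)$. Use these designs.

**Regret.** Before the switch, rule (6) never plays $s$, and it plays an action in $\{+,-\}$ with probability at most $1/\tilde\gamma$. Each such play adds $4\alpha^2$ to the oracle's regret, while playing $o$ adds nothing. The expected oracle regret in the first phase is thus at most $4\alpha^2T/\tilde\gamma=1/2$.

By Markov's inequality, with probability at least $1/2$ the switch never occurs. On that event every played action has mean at most $0$, whereas $\mu(s)=\alpha$. Hence $\sum_tg_t\ge\alpha(T-1)\asymp T^{3/4}/\log^{1/4}T$. ∎

### C.3 Proof of Proposition 2(ii)

Use the normalization and notation of Appendix B.1, and let $\mathbb E_p$ average over (6). By (8) and the first inequality of (9), inequality (5) follows once we show

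$$
\gamma\,\mathbb E_pg-\tfrac14\gamma^2\,\mathbb E_pe^2\le2\vartheta-1.\tag{10}
$$

Put $c(a)=e(a)-e(\hat a)$, which is linear in $u_t(a)$, and put $m=\kappa(1+\tilde\gamma\Delta(b))\ge1$. Since $p(\hat a)\ge1/2$,

$$
\mathbb E_pc^2\le2\sum_{a\ne\hat a}p(a)\big(e(a)^2+e(\hat a)^2\big)\le2\,\mathbb E_pe^2.
$$

We have $c(\hat a)=0$, and $\omega(a)/(1+\tilde\gamma\Delta(a))\le2p(a)$ for $a\ne\hat a$. So (7) gives $c(b)^2\le2m\,\mathbb E_pc^2\le4m\,\mathbb E_pe^2$. Using $(2+\sqrt2)^2<12$ and AM–GM,

$$
\gamma\big(\mathbb E_pc-c(b)\big)\le\gamma(2+\sqrt2)\sqrt{m\,\mathbb E_pe^2}\le12m+\tfrac14\gamma^2\,\mathbb E_pe^2.
$$

Finally, $g=\Delta-\Delta(b)+c-c(b)$, while $12m=12\kappa+\gamma\Delta(b)$ and $\gamma\,\mathbb E_p\Delta\le\gamma/(2\tilde\gamma)=6\kappa$. The left side of (10) is therefore at most $18\kappa\le2\vartheta-1$. Step 3 of Appendix B.1 completes the proof for both oracles. ∎
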